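\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Step}[1]{\par\smallskip\noindent\textsc{Step #1:}\ }

\title{Critical port-Hamiltonian descriptor systems\\ with Haar-random interconnection are\\ stabilizable with explicit probability}
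\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Ilchmann, Kirchhoff and Schaller~\cite{IKS} showed that stabilizability of port-Hamiltonian descriptor systems with $\ell$ equations, $n$ states and $m$ inputs either holds or fails relative generically, unless $\ell=n+m$. We determine how likely stabilizability is in this critical case. We assume that the Hamiltonian is positive definite, that the Dirac structure is Haar distributed in energy coordinates, and that $k$ of its ports are closed by unit resistors. For complex systems the probability is a product of P\'olya urn probabilities; it equals $n!/(n+1)^n$ if $m=1$ and $k=0$. For real systems it is an explicit determinant. Over both fields it tends to one if $nm/(2m+k)\to0$, and to zero if $nm/(2m+k)\to\infty$. For fixed $m$ and $k$ we find its exponential decay rate in~$n$; the real rate is half the complex one.

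\paragraph{Keywords} differential-algebraic equation $\cdot$ port-Hamiltonian system $\cdot$ stabilizability $\cdot$ genericity $\cdot$ Dirac structure $\cdot$ random matrix

\paragraph{Nomenclature}\ \\[2mm]
\begin{tabular}{lp{350pt}}
$\N$, $\N^*$ & $\{0,1,2,\ldots\}$, $\{1,2,\ldots\}$, resp.\\
$\K$, $\D$ & one of the fields $\R$ and $\C$; the open unit disc in $\C$\\
$\mathbf G(d)$ & the group $\mathbf U(d)$ if $\K=\C$, and $\mathbf{SO}(d)$ if $\K=\R$\\
$\beta_{s,t}$ & a random variable on $(0,1)$ with density proportional to $y^{s-1}(1-y)^{t-1}$; such variables within one expression are independent\\
$\Delta$ & the Vandermonde product $\prod_{i<j}(\zeta_j-\zeta_i)$\\
$s_\eta$ & the Schur polynomial of the partition $\eta$; at a matrix, its value at the eigenvalues\\
$r_i(X)$ & the $i$-th diagonal entry, taken positive, of the triangular factor in the QR decomposition of $X$\\
$\one_{A}$, $\|M\|$ & the indicator of the statement $A$; the spectral norm of $M$
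\end{tabular}

\section{Introduction}

This article concerns the probability that a port-Hamiltonian descriptor system
\begin{equation}\label{eq:pH}
\tfrac{\mathrm d}{\mathrm dt}Ex=(J-R)Qx+Bu
\end{equation}
is stabilizable. Here $E,Q\in\K^{\ell\times n}$, $J,R\in\K^{\ell\times\ell}$ and $B\in\K^{\ell\times m}$ satisfy $J=-J^*$, $R=R^*\ge0$ and $E^*Q=Q^*E\ge0$. The question comes from the theory of generic system properties and the answer uses random matrices. We review the two fields in turn.

Generic controllability of ordinary linear systems goes back to Lee and Markus~\cite{LM} in 1967 and to Wonham~\cite{Won} in 1974. In 2021, Ilchmann and Kirchhoff~\cite{IK} treated unstructured differential-algebraic equations
\begin{equation}\label{eq:DAE}
\tfrac{\mathrm d}{\mathrm dt}Ex=Ax+Bu,
\end{equation}
and Kirchhoff~\cite{Kir} treated ordinary port-Hamiltonian systems. In 2023, Ilchmann, Kirchhoff and Schaller~\cite[Thm.~5.1]{IKS} obtained the following picture for~\eqref{eq:pH}, where ``generic'' is meant relative to the port-Hamiltonian class.
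\begin{center}
\begin{tabular}{lccc}
 & $\ell<n+m$ & $\ell=n+m$ & $\ell>n+m$\\[1mm]
completely or strongly stabilizable & generic & not generic & generically false\\
behavioural stabilizable & generic & not generic & generic
\end{tabular}
\end{center}
The outer columns are zero--one laws. In the middle column, which we call \emph{critical}, their proof gives an open set of non-stabilizable systems and no information on its size. Later work, such as the feedback criteria of Chu and Mehrmann~\cite{CM} and the description of Kronecker forms by Dronka~\cite{Dro}, is deterministic. We know of no quantitative result on the middle column.

On the side of random matrices, Kostlan~\cite{Kos} observed in 1992 that the moduli of the eigenvalues of a complex Gaussian matrix are distributed like a set of independent variables. In 2000, \.Zyczkowski and Sommers~\cite{ZS} found the eigenvalue density of a truncated Haar unitary matrix. Krishnapur~\cite{Kri} treated quotients of Gaussian matrices in 2009, and Adhikari, Reddy, Reddy and Saha~\cite{ARRS} later treated products and quotients of truncated unitary matrices. Real matrices lead to Pfaffians. See Sinclair~\cite{Sin} and Sommers and Khoruzhenko~\cite{SK} for Gaussian matrices, and~\cite{KSZ,IpK} for truncations and products. Closest in spirit to our problem is the work of Fyodorov and coauthors~\cite{FSK,OF} on the zeros of scattering matrices of lossy chaotic cavities, which can also lie in either half plane.

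We ask how likely a critical system~\eqref{eq:pH} is to be stabilizable, and how many resistors are needed to make this likely. Power-conserving interconnections are parametrized by a compact group, so they carry a canonical probability measure. Let $P^\K_{n,m,k}$ be the resulting probability of stabilizability when $E^*Q>0$ and there are $k$ unit resistors; see Definition~\ref{def:model}. We prove that
\[
P^\C_{n,m,k}=\prod_{j=0}^{n-1}\PP(Z_n\le j),
\]
where $Z_n$ counts the black balls in $n$ draws from a P\'olya urn that starts with $m$ black and $m+k$ white balls. We express $P^\R_{n,m,k}$ as a determinant of order $\lceil n/2\rceil$. For both fields we then prove bounds that depend only on $nm/(2m+k)$, and we find the exact exponential decay rate for fixed $m$ and $k$.

The key step identifies the uncontrollable modes, after a Cayley transform, with the spectrum of a quotient of two \emph{independent} truncated Haar matrices. Over $\C$ the density of this spectrum is taken from~\cite{ARRS}. Over $\R$ we derive it, and most of the work goes into the real case.

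Section~\ref{sec:model} sets up the model. Section~\ref{sec:modes} contains the reduction to random matrices and the auxiliary results. The exact formulas are proved in Section~\ref{sec:exact} and the asymptotic results in Section~\ref{sec:asym}. Section~\ref{sec:outlook} lists what remains open.

\section{Stabilizability and random interconnections}\label{sec:model}

Throughout, $n,m\in\N^*$, $k\in\N$, and
\[
\ell:=n+m,\qquad a:=m+k,\qquad \mu:=\frac{nm}{2m+k}.
\]

\subsection{Energy coordinates}

The condition $E^*Q>0$ is relative generic among the admissible pairs $(E,Q)$ by~\cite[Lem.~3.10]{IKS}. All pairs that satisfy it are equivalent.

\begin{Lemma}\label{lem:coord}
If $E^*Q=Q^*E>0$, then there are invertible matrices $F$ and $T$ with
\[
FET=F^{-*}QT=E_0:=\begin{bmatrix}I_n\\0_{m\times n}\end{bmatrix}.
\]
\end{Lemma}
\begin{proof}
Put $T=(E^*Q)^{-1/2}$, choose $C\in\K^{m\times\ell}$ with $\ker C=\operatorname{im}E$, and put $F=[QT,C^*]^*$. Then $FET=E_0$ and $F^*E_0=QT$. If $Fy=0$, then $y=ETx$ for some $x$, and $E_0x=0$. So $F$ is invertible.
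\end{proof}

The tuple $(E_0,FJF^*,FRF^*,E_0,FB)$ is again port-Hamiltonian. It describes the system~\eqref{eq:pH}, multiplied by $F$, in the state $T^{-1}x$. We therefore take $E=Q=E_0$.

\subsection{Stabilizability and uncontrollable modes}

The system~\eqref{eq:DAE} is \emph{completely stabilizable} if every $x^0$ is the initial value of a solution whose state tends to zero. It is \emph{strongly stabilizable} if the same holds with $Ex^0$ and $Ex$ in place of $x^0$ and $x$. It is \emph{behavioural stabilizable} if the past of every solution can be continued to a solution that tends to zero.

As $\ell=n+m$, we can form the polynomial $\det[\lambda E-A,B]$. Its degree is at most $n$, and the coefficient of $\lambda^n$ is $\det[E,B]$. Its complex roots are the \emph{uncontrollable modes}. We need the following special case of the rank criteria of Berger and Reis.

\begin{Proposition}[{\cite[Cor.~4.3]{BR}, \cite[Prop.~2.2]{IKS}}]\label{prop:Hautus}
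If $\det[E,B]\ne0$, then each of the three properties holds if, and only if, all uncontrollable modes have negative real part.
\end{Proposition}

In this situation the equations determine $u$ from $x$. The forced input may supply energy, which is why a port-Hamiltonian system can have unstable uncontrollable modes.

\subsection{Random Dirac structures}

Let $d:=\ell+m+k$. A \emph{Dirac structure} is a $d$-dimensional space of pairs $(f,e)\in\K^d\times\K^d$ on which $\operatorname{Re}e^*f=0$, that is, on which $|e+f|=|e-f|$. Dirac structures are therefore exactly the spaces
\begin{equation}\label{eq:scatter}
\{(f,e)\mid e+f=U(e-f)\},\qquad U\in\K^{d\times d},\quad U^*U=I.
\end{equation}
This is the well-known scattering representation, see~\cite{CSB}. If $\det(U+I)\ne0$, then~\eqref{eq:scatter} is the graph $f=\cJ e$ of
\[
\cJ=(U+I)^{-1}(U-I)=-\cJ^*.
\]
Every skew-adjoint $\cJ$ arises in this way from a unique $U\in\mathbf G(d)$.

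We partition $\cJ$ into blocks of sizes $\ell,m,k$ and close the last $k$ ports by unit resistors:
\begin{equation}\label{eq:network}
\begin{bmatrix}\frac{\mathrm d}{\mathrm dt}Ex\\ y\\ e_R\end{bmatrix}
=\cJ\begin{bmatrix}Qx\\u\\e_R\end{bmatrix}.
\end{equation}
Elimination of $e_R$ turns the first block row into~\eqref{eq:pH} with
\begin{equation}\label{eq:JRB}
J-R=\cJ_{11}-\cJ_{13}(I-\cJ_{33})^{-1}\cJ_{13}^*,\qquad
B=\cJ_{12}+\cJ_{13}(I-\cJ_{33})^{-1}\cJ_{32}.
\end{equation}
In particular, $R=\cJ_{13}(I+\cJ_{33}^*\cJ_{33})^{-1}\cJ_{13}^*\ge0$.

\begin{Definition}\label{def:model}
The \emph{Haar system of type $(n,m,k)$} is~\eqref{eq:pH} with $E=Q=E_0$ and with $(J,R,B)$ given by~\eqref{eq:JRB}, where $U$ is Haar distributed on $\mathbf G(d)$. We write $P^\K_{n,m,k}$ for the probability that it is stabilizable, and $\nu$ for the number of its uncontrollable modes with $\operatorname{Re}\lambda\ge0$.
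\end{Definition}

A non-zero real-analytic function on a connected manifold vanishes only on a null set. We use this fact repeatedly. It shows that almost surely $\cJ$ exists and $\rk R=\min\{k,\ell\}$. Thus $k=0$ gives conservative systems and $k\ge\ell$ gives $R>0$.

The continuous map $\cJ\mapsto(J,R,B)$ attains every admissible triple with $\rk R\le k$; take $\cJ_{33}=0$ and $\cJ_{32}=0$. Hence every non-empty relatively open set of such triples has positive probability. By Propositions~\ref{prop:Hautus} and~\ref{prop:reduction}, the number $P^\K_{n,m,k}$ is the same for all three stabilizability concepts.

\section{Distribution of the uncontrollable modes}\label{sec:modes}

This section prepares the proofs of the main theorems. For $b\in\N^*$, a \emph{$b$-truncation} is the upper $n\times n$ block of a matrix that is uniformly distributed on the connected manifold $\{X\in\K^{(n+b)\times n}\mid X^*X=I\}$. Equivalently, it is an $n\times n$ corner of a Haar distributed unitary or orthogonal matrix of order $n+b$.

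\begin{Proposition}\label{prop:reduction}
Almost surely, the Haar system satisfies $\det[E,B]\neq0$ and has $n$ distinct uncontrollable modes $\lambda_i$. The set of the numbers $(1+\lambda_i)/(1-\lambda_i)$ is distributed as the spectrum of $WV^{-1}$, where $W$ is an $a$-truncation and $V$ is an independent $m$-truncation. In particular, $P^\K_{n,m,k}$ is the probability that this spectrum lies in $\D$.
\end{Proposition}
\begin{proof}
Partition $U$ into blocks of sizes $n,m,m,k$. The block $U_{23}$ is invertible for a suitable signed permutation matrix in $\mathbf G(d)$, hence almost surely. Put
\[
S:=U_{11}-U_{13}U_{23}^{-1}U_{21}.
\]

\Step{1} We relate the modes to $S$. A number $\lambda$ is a mode if, and only if, $\lambda E_0x=(J-R)E_0x+Bu$ for some complex $(x,u)\ne0$. By~\eqref{eq:network}, this means that $e+f=U(e-f)$ has a non-zero solution of the form
\[
e=(x,0,u,e_R),\qquad f=(\lambda x,0,y,e_R).
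\]
Put $\xi=u-y$. The last two block rows of $e+f=U(e-f)$ only express $u+y$ and $e_R$ through $(x,\xi)$. The first two read
\[
(1+\lambda)x=(1-\lambda)U_{11}x+U_{13}\xi,\qquad 0=(1-\lambda)U_{21}x+U_{23}\xi .
\]
Hence $\lambda$ is a mode if, and only if, $\lambda\ne1$ and $(1+\lambda)/(1-\lambda)$ is an eigenvalue of $S$.

\Step{2} We factorize $S$. The kernel of $[U_{21},U_{23}]$ is an $n$-dimensional subspace of $\K^{n+m}$. It is uniformly distributed, because the law of $U$ is invariant under $\mathbf G(n+m)$ acting on block columns $1$ and $3$. Using independent randomness, choose an orthonormal basis $\left[\begin{smallmatrix}V\\V'\end{smallmatrix}\right]$ of it uniformly. Then $V$ is an $m$-truncation, and
\[
U\begin{bmatrix}V\\0\\V'\\0\end{bmatrix}=\begin{bmatrix}W\\0\\W'\\W''\end{bmatrix}
\]
has orthonormal columns. Condition on the second block row of $U$ and on the basis. The conditional law of $U$ is invariant under $\mathbf G(n+a)$ acting on block rows $1$, $3$ and $4$. Since $a\ge1$, this group is transitive on orthonormal $n$-frames. So $W$ is an $a$-truncation, independent of $V$. From $V'=-U_{23}^{-1}U_{21}V$ we obtain $W=SV$.

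\Step{3} We exclude degeneracies. Consider $\det V$, $\det(V+W)$ and the discriminant of $\det(zV-W)$. None of them vanishes identically: take $V=I$, and for $W$ the identity or a cyclic permutation matrix. So almost surely $S=WV^{-1}$ has $n$ distinct eigenvalues, all different from $-1$. By Step~1 there are exactly $n$ modes, which forces $\det[E,B]\ne0$. Finally, $\operatorname{Re}\lambda<0$ is equivalent to $|1+\lambda|<|1-\lambda|$.
\end{proof}

Next we introduce the urn. Let $Z_n$ be binomially distributed with $n$ trials and random success probability $\beta_{m,a}$, that is,
\begin{equation}\label{eq:urn}
\PP(Z_n=s)=\binom{s+m-1}{s}\binom{n-s+a-1}{n-s}\Big/\binom{n+m+a-1}{n},\qquad 0\le s\le n.
\end{equation}
This is the P\'olya urn distribution from the introduction. If $n$ stars and $m+a-1$ bars are arranged in a row uniformly at random, then~\eqref{eq:urn} is the law of the number of stars before the $m$-th bar.

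\begin{Lemma}\label{lem:urn}
Let $1\le i\le n$ and $0\le j\le n$.
\begin{enumerate}
\item[(a)] $\PP(\beta_{n+1-i,a}>\beta_{i,m})=\PP(Z_n\ge i)$.
\item[(b)] $\EE Z_n=\mu$ and $\PP(Z_n\ge i)\le\EE\binom{Z_n}{i}\le\mu^i$.
\item[(c)] $\PP(Z_n\le j)\ge\big(\frac{j+1}{n+a}\big)^m$.
\item[(d)] If $m,k$ are fixed, $n\to\infty$ and $j/n\to t$, then $\PP(Z_n\le j)\to\PP(\beta_{m,a}\le t)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Place $n+m+a-1$ independent uniform variables in a row. Call the $n$ smallest stars and the others bars. Realize $\beta_{i,m}$ as the $i$-th smallest of the first $i+m-1$ variables, and $\beta_{n+1-i,a}$ as the $(n+1-i)$-th smallest of the remaining ones. The former is the smaller if, and only if, at least $i$ of the first $i+m-1$ places hold stars. This says that at least $i$ stars precede the $m$-th bar.

(b) We have $\EE\binom{Z_n}{i}=\binom ni\prod_{s=0}^{i-1}\frac{m+s}{m+a+s}$ and $m+s\le m(s+1)$.

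(c) Label the bars at random. If those labelled $1,\ldots,m$ lie in the first $j+m$ places, then $Z_n\le j$. This has probability $\prod_{s=1}^m\frac{j+s}{n+a-1+s}$, and the first factor is the smallest.

(d) By the law of large numbers, $Z_n/n$ converges in distribution to $\beta_{m,a}$.
\end{proof}

By (c) and (d), the number
\begin{equation}\label{eq:gamma}
\gamma(m,k):=-\int_0^1\log\PP(\beta_{m,m+k}\le t)\dd t
\end{equation}
is finite, and it is clearly positive.

The rest of this section serves the case $\K=\R$. On $(0,1)^2$, with coordinates $(w,v)$, put
\[
\mathrm d\omega:=(1-w^2)^{a/2-1}(1-v^2)^{m/2-1}v^{n-1}\dd w\dd v,\qquad
x:=\frac wv,\qquad h_j^{(g)}:=\int x^jv^g\dd\omega .
\]
From now on $x$ denotes this quotient, and primes refer to a second copy of the variables. For $g\in\N$ and $0\le j\le n-1+g$, the number $h_j^{(g)}$ is bounded by a constant depending only on $m$ and $k$. We write $h_j:=h_j^{(0)}$.

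Let $\rho_0,\ldots,\rho_{n-1}$ be independent, where $\rho_j$ has the law of $x$ under $x^j\omega/h_j$. Explicitly,
\begin{equation}\label{eq:rho}
\rho_j^2=\frac{\beta_{(j+1)/2,\,a/2}}{\beta_{(n-j)/2,\,m/2}}\quad(0\le j\le n-1),\qquad\text{and we put }\rho_n:=1.
\end{equation}

\begin{Lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] The variables $\rho_0,\ldots,\rho_{n-1}$ are stochastically increasing.
\item[(b)] $\PP(\rho_j\rho_{j+1}>1)=\PP(Z_{n-1}\ge n-1-j)$ for $0\le j\le n-2$.
\item[(c)] For $0\le j\le n-3$, the total variation distance between $\rho_j$ and $\rho_{j+2}$ is at most $\frac a{j+1}+\frac m{n-j-2}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The quotient of consecutive densities is a positive multiple of $x$, hence increasing.

(b) By the duplication formula for the gamma function, $(\beta_{s,b}\,\beta_{s+1/2,b})^{1/2}$ and $\beta_{2s,2b}$ have the same moments. So $\rho_j\rho_{j+1}$ is distributed as $\beta_{j+1,a}/\beta_{n-1-j,m}$. Apply Lemma~\ref{lem:urn}\,(a) with $n-1$ in place of $n$.

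(c) The density of $\beta_{s+1,b}$ is at most $1+b/s$ times that of $\beta_{s,b}$, so their distance is at most $b/s$. Apply this to the numerator and the denominator in~\eqref{eq:rho}.
\end{proof}

\begin{Lemma}\label{lem:schur}
Let $\K=\R$ and let $V,W$ be as in Proposition~\ref{prop:reduction}. Let $g\ge\eta_1\ge\dots\ge\eta_n\ge0$ be integers and put $l_j:=j+\eta_{n-j}$. Then
\[
\EE\big[|\det V|^g\,s_\eta(WV^{-1})\big]=
\begin{cases}\prod_{j=0}^{n-1}h^{(g)}_{l_j}/h_j,&\text{if all $\eta_i$ are even},\\0,&\text{otherwise.}\end{cases}
\]
\end{Lemma}
\begin{proof}
We use a classical fact, see~\cite[Sec.~VII.3]{Mac} and~\cite[Sec.~XI.3]{FK}. Let $X\in\R^{n\times n}$ be invertible and let $O$ be Haar distributed on $\mathbf O(n)$. Then $\EE s_\eta(OX)=0$ unless all $\eta_i$ are even, and in that case
\[
\EE\, s_\eta(OX)=\EE\prod_{i=1}^n r_i(XO)^{\eta_i}.
\]
Both sides are the zonal polynomial of index $\eta/2$ at $X^\top X$, normalized to be $1$ at $I$.

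The joint law of $|\det V|$ and $S=WV^{-1}$ is unchanged when $S$ is multiplied by an orthogonal matrix on either side. So it suffices to compute $\EE[|\det V|^g\prod_i r_i(S)^{\eta_i}]$.

Let $G\in\R^{(n+a)\times n}$ be standard Gaussian, with upper square block $G_1$. The two QR factors of $G$ are independent, and the upper block of the orthonormal factor is an $a$-truncation $W$. Moreover $r_i(G_1)=r_i(W)r_i(G)$. The $r_i(G_1)^2$ are independent $\chi^2_{n-i+1}$ variables, and the $r_i(G)^2$ are independent $\chi^2_{n+a-i+1}$ variables. A comparison of joint moments shows that the $r_i(W)^2$ are independent and distributed as $\beta_{(n-i+1)/2,\,a/2}$.

Let $v_i$ be the distance of the $i$-th row of $V$ from the span of the later rows. Then $r_i(V^{-1})=1/v_i$ and $|\det V|=\prod v_i$. The previous paragraph, applied to $V^\top$ with its columns reversed, shows that the $v_i^2$ are independent and distributed as $\beta_{i/2,\,m/2}$.

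If $O'$ is the orthogonal QR factor of $V^{-1}$, then $WO'$ is an $a$-truncation independent of $V$, and $r_i(S)=w_i/v_i$ with $w_i=r_i(WO')$. Thus the pairs $(w_i,v_i)$ are independent with laws $x^{n-i}\omega/h_{n-i}$. The formula follows.
\end{proof}

We now recover the law of the spectrum from these averages. This reverses the computation that Sommers and Khoruzhenko~\cite{SK} made for Gaussian matrices. For $0<t<1$ and $0<\theta<\pi$ put
\begin{equation}\label{eq:K}
K(t,\theta):=\sum_{s\in\N\text{ odd}}t^s\sin s\theta
=\frac{t(1+t^2)\sin\theta}{|1-t^2e^{2\ii\theta}|^2}\ \ge\ \frac t2\sin\theta .
\end{equation}
Define positive measures $\sigma_1$ on $\R$ and $\sigma_2$ on the upper half plane by
\begin{align*}
\int\varphi\dd\sigma_1&=\frac12\int\big(\varphi(x)+\varphi(-x)\big)\dd\omega,\\
\int\varphi\dd\sigma_2&=\frac1\pi\iint_{x>x'}\int_0^\pi\varphi\big(\sqrt{xx'}\,e^{\ii\theta}\big)\,K\big(\sqrt{x'/x},\theta\big)\dd\theta\dd\omega\dd\omega' .
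\end{align*}
On the sets $\{y_1,\ldots,y_r,z_1,\bar z_1,\ldots,z_s,\bar z_s\}$ with $y_i\in\R$ and $\operatorname{Im}z_i>0$, consider the measure
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{r+2s=n}\frac1{r!\,s!}\,|\Delta|\;\sigma_1^{\otimes r}\otimes\sigma_2^{\otimes s},
\end{equation}
where $\Delta$ is formed with all $n$ points.

\begin{Proposition}\label{prop:real}
For $\K=\R$, the spectrum of $WV^{-1}$ has the law $\Lambda/(h_0\cdots h_{n-1})$.
\end{Proposition}
\begin{proof}
We show that the two measures have the same moments in suitable bounded coordinates.

\Step{1} We evaluate the skew-symmetric forms
\[
A_1(i,j):=\iint\operatorname{sgn}(y'-y)\,y^iy'^j\dd\sigma_1(y)\dd\sigma_1(y'),\qquad
A_2(i,j):=\int2\operatorname{Im}(\bar z^iz^j)\dd\sigma_2(z).
\]
For $A_1$, sum over the four choices of signs. For $A_2$, use that $\int_0^\pi K(t,\theta)\sin s\theta\dd\theta$ equals $\frac\pi2t^s$ for odd $s>0$ and vanishes for even $s$. Both forms vanish if $i-j$ is even. For even $i$ and odd $j$ we get
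\begin{equation}\label{eq:A}
A_1(i,j)=\iint\one_{x<x'}\,x^ix'^j\dd\omega\dd\omega',\qquad
A_2(i,j)=\iint(\one_{i<j}-\one_{x<x'})\,x^ix'^j\dd\omega\dd\omega'.
\end{equation}
For such $i$ and $j$, the form $A:=A_1+A_2$ therefore satisfies $A(i,j)=\one_{i<j}h_ih_j$.

The same holds if $\omega$ is replaced by $v^g\omega$ and $h_j$ by $h_j^{(g)}$. We mark the resulting objects by the superscript $(g)$. For $i,j\le n-1+g$ the integrals converge absolutely, because $|\sin s\theta|\le|s|\sin\theta$ and $\int_0^\pi K\sin\theta\dd\theta\le\pi/2$.

\Step{2} Let $g$, $\eta$ and $l_j$ be as in Lemma~\ref{lem:schur}. If $n$ is odd, adjoin the index $l_n=\infty$, regard it as odd, and put $A^{(g)}(i,\infty):=\int y^i\dd\sigma_1^{(g)}$ and $h^{(g)}_\infty:=1$. We show that
\begin{equation}\label{eq:Pf}
\int s_\eta\dd\Lambda^{(g)}=\operatorname{Pf}\big[A^{(g)}(l_i,l_j)\big].
\end{equation}
The argument is that of Sinclair~\cite{Sin}, and it applies to any pair of measures for which the integrals converge absolutely. We drop the superscript in this step. Put $\Phi(\zeta)=(\zeta^{l_j})_{j=0}^{n-1}$. For $y_1<\dots<y_r$ we have $\Delta=\ii^s|\Delta|$ in the order of points used below, so that
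\[
|\Delta|\,s_\eta=\ii^{-s}\det\big[\Phi(\bar z_1),\Phi(z_1),\ldots,\Phi(\bar z_s),\Phi(z_s),\Phi(y_1),\ldots,\Phi(y_r)\big].
\]
Read the determinant as an exterior product, and let $\Omega_1,\Omega_2$ be the two-forms with coefficients $A_1(l_i,l_j)$ and $A_2(l_i,l_j)$, $i<j<n$. Integration over each $z$ gives a factor $\Omega_2$. By de Bruijn's formula~\cite{dB}, integration over the ordered $y$'s gives $\Omega_1^{\lfloor r/2\rfloor}/\lfloor r/2\rfloor!$, with the further factor $\int\Phi\dd\sigma_1$ if $r$ is odd. The sum over $r+2s=n$ is $(\Omega_1+\Omega_2)^{\lfloor n/2\rfloor}/\lfloor n/2\rfloor!$, with the same further factor if $n$ is odd. This is~\eqref{eq:Pf}.

\Step{3} We evaluate the Pfaffian. Divide row and column $j$ by $h_{l_j}^{(g)}$. If $l_0$ is odd, then the first row vanishes. If $l_j$ and $l_{j+1}$ have the same parity, then two rows coincide. In the remaining case all $\eta_i$ are even. The Pfaffian then equals $\det[A^{(g)}(l_{2p},l_{2q+1})]$, which is triangular and has the value $\prod_jh^{(g)}_{l_j}$. By Lemma~\ref{lem:schur},
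\begin{equation}\label{eq:moments}
\frac1{h_0\cdots h_{n-1}}\int s_\eta\dd\Lambda^{(g)}=\EE\big[|\det V|^gs_\eta(WV^{-1})\big]\qquad\text{whenever }\eta_1\le g .
\end{equation}
In particular, $\Lambda/(h_0\cdots h_{n-1})$ is a probability measure.

\Step{4} Lift $\Lambda$ to the variables $(w,v)$, $(w',v')$, $\theta$ and the signs that define it. Let $\tau$ be the product of all $n$ variables $v$ and $v'$, so that $\Lambda^{(g)}$ lifts to $\tau^g\Lambda$. Compare the random real polynomials
\[
\tau\prod_{i=1}^r(\zeta-y_i)\prod_{i=1}^s(\zeta-z_i)(\zeta-\bar z_i)
\qquad\text{and}\qquad|\det V|\det(\zeta I-WV^{-1}).
\]
The first is a product of factors $v\zeta\pm w$ and $vv'\zeta^2-2\zeta\sqrt{vv'ww'}\cos\theta+ww'$. The second is $\pm\det(\zeta V-W)$. So both have bounded coefficients.

A monomial of degree $g$ in the coefficients is, up to sign, the $g$-th power of the leading coefficient times a product of at most $g$ elementary symmetric polynomials in the roots. By Pieri's rule this product is a linear combination of the $s_\eta$ with $\eta_1\le g$. By~\eqref{eq:moments}, the two bounded coefficient vectors have the same moments, hence the same law. The same is then true of the roots.
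\end{proof}

The last lemma evaluates asymptotically the determinants that will arise from $\Lambda$.

\begin{Lemma}\label{lem:det}
Fix $m$ and $k$. For each $n\ge2$, let $\iota\in\{0,1\}$ and $N\in\N^*$ satisfy $2N+\iota\in\{n,n+1\}$, and let $\psi:(0,\infty)^2\to[0,1]$ be measurable. Put $X_p:=\rho_{2p+\iota}$, $Y_q:=\rho_{2q+1+\iota}$ and
\[
M_{p,q}:=\EE\big[\one_{p\le q}\one_{X_pY_q<1}-\psi(X_p,Y_q)\big],\qquad 0\le p,q<N.
\]
Then $\limsup_{n\to\infty}\frac1n\log|\det M|\le-\frac12\gamma(m,k)$. If $\|M^{-1}\|\le n^{O(1)}$, then $\frac1n\log|\det M|$ converges to this bound.
\end{Lemma}
\begin{proof}
Put $L_{p,q}:=M_{p,q}-M_{p+1,q}$, where $M_{N,q}:=0$. Then $\det L=\det M$. We compare $L$ with a diagonal matrix. Put $d_{N-1}:=1$ and, for $p\le N-2$,
\[
d_p:=\PP(X_pY_p<1)=\PP(Z_{n-1}\le n-2-2p-\iota)\ \ge\ \Big(\frac{N-p}{n+a}\Big)^m .
\]
Here we used Lemmata~\ref{lem:rho}\,(b) and~\ref{lem:urn}\,(c). Let $D$ be diagonal with entries $\max\{d_p,n^{-1/16}\}$, and let $\delta:=1/(16m)$. By the lower bound, only $O(n^{1-\delta})$ of these entries differ from $d_p$. The same bound, Lemma~\ref{lem:urn}\,(d) and dominated convergence give
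\begin{equation}\label{eq:D}
\tfrac1n\log\det D\to-\tfrac12\gamma(m,k).
\end{equation}

For $\sqrt n\le p\le N-\sqrt n$ and all $q$, Lemma~\ref{lem:rho}\,(c) yields
\[
L_{p,q}-\one_{p=q}\,d_p=O\Big(\frac1p+\frac1{N-p}\Big).
\]
The squares of these differences sum to $O(n^{1/2})$. So the matrix that they form has only $O(n^{3/4})$ singular values above $n^{-1/8}$. There are $O(n^{1/2})$ other rows. Therefore
\[
L=D+F_1+F_2,\qquad\rk F_1=O(n^{1-\delta}),\qquad\|F_2\|\le n^{-1/8}.
\]
By Weyl's inequalities, all but $O(n^{1-\delta})$ singular values of $D^{-1}L$ lie within $n^{-1/16}$ of $1$. All of them are at most $n^{O(1)}$. Hence $\log|\det D^{-1}L|\le o(n)$. If $\|M^{-1}\|\le n^{O(1)}$, then all of them are also at least $n^{-O(1)}$, and $\log|\det D^{-1}L|=o(n)$. Both claims follow from~\eqref{eq:D}.
\end{proof}

\section{Probability of stabilizability}\label{sec:exact}

We can now state the exact formulas.

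\begin{Theorem}\label{thm:exact}
Let $n,m\in\N^*$ and $k\in\N$, and consider the Haar system of type $(n,m,k)$.
\begin{enumerate}
\item[(i)] If $\K=\C$, then $\nu$ is distributed as a sum of $n$ independent Bernoulli variables with means $\PP(Z_n\ge i)$, $1\le i\le n$, where $Z_n$ has the law~\eqref{eq:urn}. In particular,
\[
\EE\nu=\frac{nm}{2m+k}\qquad\text{and}\qquad P^\C_{n,m,k}=\prod_{j=0}^{n-1}\PP(Z_n\le j).
\]
\item[(ii)] If $\K=\R$, then $P^\R_{n,m,k}=\det M$, where
\begin{equation}\label{eq:M}
M_{p,q}=\begin{cases}\phantom{-}\PP(\rho_{2p}\rho_{2q+1}<1,\ \rho_{2q+1}\le1),&p\le q,\\
-\PP(\rho_{2p}\rho_{2q+1}<1,\ \rho_{2q+1}>1),&p>q,\end{cases}
\qquad0\le p,q<\lceil n/2\rceil,
\end{equation}
and the $\rho_j$ are the independent variables in~\eqref{eq:rho}.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Let $\sigma$ be the image under $(w,v)\mapsto w/v$ of the measure on $\D^2$ with density
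\[
(1-|w|^2)^{a-1}(1-|v|^2)^{m-1}|v|^{2n-2}.
\]
By~\cite[Thm.~3]{ARRS}, the eigenvalues of $WV^{-1}$ have a law proportional to $|\Delta|^2\sigma^{\otimes n}$. For a rotation invariant $\sigma$, Kostlan's theorem~\cite{Kos}, \cite[Thm.~4.7.1]{HKPV} states that the set of their moduli is distributed as the set of moduli of $n$ independent points with laws proportional to $|z|^{2j}\sigma$, $0\le j<n$.

The squared modulus of the $j$-th of these points is $\beta_{j+1,a}/\beta_{n-j,m}$. By Lemma~\ref{lem:urn}\,(a), this point lies outside $\D$ with probability $\PP(Z_n\ge n-j)$. The claims follow from Proposition~\ref{prop:reduction} and $\sum_{i\ge1}\PP(Z_n\ge i)=\mu$.

(ii) By Propositions~\ref{prop:reduction} and~\ref{prop:real}, we need the mass of $\Lambda$ after $\sigma_1$ and $\sigma_2$ are restricted to $\D$. We apply~\eqref{eq:Pf} with $g=0$ and $\eta=0$ to the restricted measures. The forms still vanish for even $i-j$, so the Pfaffian is the determinant of the entries with indices $(2p,2q+1)$.

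In~\eqref{eq:A}, the restriction inserts $\one_{x'<1}$ into $A_1$ and $\one_{xx'<1}$ into $A_2$. Almost everywhere,
\[
\one_{x<x'<1}+(\one_{p\le q}-\one_{x<x'})\one_{xx'<1}=(\one_{p\le q}-\one_{x'>1})\one_{xx'<1}.
\]
So the entry equals $h_{2p}h_{2q+1}M_{p,q}$ if $2q+1<n$. For odd $n$, the adjoined column has the entries $h_{2p}\PP(\rho_{2p}<1)$, in agreement with $\rho_n=1$. Division by $h_0\cdots h_{n-1}$ completes the proof.
\end{proof}

For one input the formulas take a simple form.

\begin{Corollary}\label{cor:single}
For all $n\in\N^*$ and $k\in\N$,
\[
P^\C_{n,1,k}=\prod_{i=1}^n\left(1-\binom ni\Big/\binom{n+k+1}{i}\right),\qquad\text{and so}\qquad P^\C_{n,1,0}=\frac{n!}{(n+1)^n}.
\]
If $n\to\infty$ and $k/n\to\kappa\in(0,\infty)$, then $P^\C_{n,1,k}\to\prod_{i\ge1}\big(1-(1+\kappa)^{-i}\big)$. Moreover, $P^\R_{2,1,0}=\frac12-\frac2{\pi^2}$.
\end{Corollary}
\begin{proof}
For $m=1$, the event $Z_n\ge i$ says that the first $i$ of the $n+k+1$ places hold stars. Its probability is the stated quotient. This quotient is at most $(n/(n+k+1))^i$ and tends to $(1+\kappa)^{-i}$, so dominated convergence gives the limit.

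For the type $(2,1,0)$, the variables $\rho_0$ and $1/\rho_1$ have the same law, and $\PP(\rho_0<1)=\EE(1-\beta_{1/2,1/2})^{1/2}=2/\pi$. Hence $P^\R_{2,1,0}=\PP(1/\rho_1>\max\{1,\rho_0\})=\frac12(1-4/\pi^2)$.
\end{proof}

The least number of resistors that gives $R>0$ is $k=\ell$. With this number, a large complex single-input Haar system is stabilizable with probability close to $\prod_{i\ge1}(1-2^{-i})=0.2887\ldots$ Infinite products of this form are known as hole probabilities of Gaussian power series, see Peres and Vir\'ag~\cite{PV}.

\section{Asymptotics of the probability of stabilizability}\label{sec:asym}

We first show that, over both fields, the number $\mu=nm/(2m+k)$ governs the transition from unlikely to likely stabilizability.

\begin{Theorem}\label{thm:threshold}
There are absolute constants $c,C>0$ such that, for all $n,m\in\N^*$ and $k\in\N$,
\[
1-\mu\le P^\C_{n,m,k}\le e^{-\mu}\qquad\text{and}\qquad1-C\sqrt\mu\le P^\R_{n,m,k}\le Ce^{-c\mu}.
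\]
Thus, along any sequence of types, $P^\K_{n,m,k}\to1$ if $k/(nm)\to\infty$, and $P^\K_{n,m,k}\to0$ if $n\to\infty$ and $k/(nm)\to0$.
\end{Theorem}
\begin{proof}
The complex bounds follow from Theorem~\ref{thm:exact}\,(i), since the Bernoulli means sum to $\mu$. Let $\K=\R$ and $N=\lceil n/2\rceil$. With $M$ from~\eqref{eq:M}, put $L_{p,q}:=M_{p,q}-M_{p+1,q}$, where $M_{N,q}:=0$. Then $P^\R_{n,m,k}=\det L$. Put $\varepsilon_j:=\PP(\rho_j>1)$.

\Step{1} We describe the column $q$ of $L$. Write $\varepsilon:=\varepsilon_{2q+1}$ and, for $p<N$,
\[
\alpha_p:=\PP(\rho_{2p}\rho_{2q+1}<1,\ \rho_{2q+1}\le1),\qquad
\alpha'_p:=\PP(\rho_{2p}\rho_{2q+1}<1,\ \rho_{2q+1}>1).
\]
Put $\alpha'_N:=0$. By Lemma~\ref{lem:rho}\,(a), both sequences are non-increasing. We have
\[
L_{p,q}=\begin{cases}\alpha_p-\alpha_{p+1},&p<q,\\ \alpha_q+\alpha'_{q+1},&p=q,\\ \alpha'_{p+1}-\alpha'_p,&p>q.\end{cases}
\]
The entries with $p\le q$ are non-negative and sum to $\alpha_0+\alpha'_{q+1}$. The others are non-positive and sum to $-\alpha'_{q+1}$. Furthermore,
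\[
\alpha_0\le1-\varepsilon,\qquad \alpha'_{q+1}\le\varepsilon(1-\varepsilon),\qquad1-\alpha_q\le\varepsilon_{2q}+\varepsilon .
\]
For $q<N-1$, the second bound follows from $\alpha'_{q+1}\le\varepsilon\,\PP(\rho_{2q+2}<1)$ and Lemma~\ref{lem:rho}\,(a). With the unit vector $e_q$, we obtain
\begin{align}
\|L_{\cdot,q}\|_2^2&\le(1-\varepsilon^2)^2+\varepsilon^2(1-\varepsilon)^2\le1-\varepsilon_{2q+1}^2,\label{eq:l2}\\
\|L_{\cdot,q}-e_q\|_1&\le2(1-\alpha_q)+2\alpha'_{q+1}\le4(\varepsilon_{2q}+\varepsilon_{2q+1}).\label{eq:l1}
\end{align}

\Step{2} We prove the upper bound, for which we may assume $\mu\ge2$. Then $\mu':=\EE Z_{n-1}\ge\mu-\frac12\ge1$, and Lemma~\ref{lem:urn}\,(b) gives $\EE Z_{n-1}^2\le\mu'+2\mu'^2\le3\mu'^2$. By the Paley--Zygmund inequality, $\PP(Z_{n-1}\ge\mu'/2)\ge1/12$.

At least $\mu'/4-1$ indices $q$ satisfy $1\le n-1-2q\le\mu'/2$. For each of them, Lemma~\ref{lem:rho} yields
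\[
2\varepsilon_{2q+1}\ge\varepsilon_{2q}+\varepsilon_{2q+1}\ge\PP(\rho_{2q}\rho_{2q+1}>1)\ge\tfrac1{12}.
\]
Hadamard's inequality and~\eqref{eq:l2} give $(\det L)^2\le(1-24^{-2})^{\mu'/4-1}$, as required.

\Step{3} We prove the lower bound, for which we may assume $\mu\le1/4$. For $j\le n-2$, Lemmata~\ref{lem:rho} and~\ref{lem:urn}\,(b) give
\[
\varepsilon_j^2\le\varepsilon_j\varepsilon_{j+1}\le\PP(\rho_j\rho_{j+1}>1)\le\mu^{n-1-j}.
\]
For $j=n-1$ we use $\PP(\beta_{1/2,m/2}<y)\le\sqrt{my}$, $0<y<1$. If $m=1$, this reads $\frac2\pi\arcsin\sqrt y\le\sqrt y$. If $m\ge2$, it holds because the density of $\beta_{1/2,m/2}^{1/2}$ is at most $2\Gamma(\frac{m+1}2)/(\sqrt\pi\,\Gamma(\frac m2))\le\sqrt m$. Therefore
\[
\varepsilon_{n-1}\le\EE\sqrt{m\beta_{n/2,a/2}}\le\sqrt{mn/(n+a)}\le\sqrt{2\mu}.
\]
Altogether $\sum_j\varepsilon_j\le4\sqrt\mu$. Multilinearity of the determinant and~\eqref{eq:l1} yield
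\[
|\det L-1|\le\prod_q\big(1+\|L_{\cdot,q}-e_q\|_1\big)-1\le e^{16\sqrt\mu}-1\le C\sqrt\mu .\qedhere
\]
\end{proof}

When the numbers of inputs and resistors are fixed, the decay rate can be determined exactly.

\begin{Theorem}\label{thm:rate}
Fix $m\in\N^*$ and $k\in\N$, and let $\gamma(m,k)$ be given by~\eqref{eq:gamma}. Then
\[
\lim_{n\to\infty}\frac1n\log P^\C_{n,m,k}=-\gamma(m,k)\qquad\text{and}\qquad
\lim_{n\to\infty}\frac1n\log P^\R_{n,m,k}=-\frac{\gamma(m,k)}2 .
\]
In particular, $P^\R_{n,1,0}=e^{-n/2+o(n)}$.
\end{Theorem}
\begin{proof}
The complex limit follows from Theorem~\ref{thm:exact}\,(i), Lemma~\ref{lem:urn}\,(c),\,(d) and dominated convergence. The real upper bound is Lemma~\ref{lem:det} for the matrix~\eqref{eq:M}, with $\iota=0$ and $\psi(x,x')=\one_{xx'<1}\one_{x'>1}$.

It remains to prove the real lower bound. Let $n$ be large and write $n=2N+\iota$ with $\iota\in\{0,1\}$.

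\Step{1} We keep only the term $r=\iota$, $s=N$ in~\eqref{eq:Lambda}. If $\iota=1$, then the real point $y$ contributes the factor $\chi(y)=\prod_i(y-z_i)(y-\bar z_i)\ge0$ to $|\Delta|$. On $[-\frac12,\frac12]$, the density of $\sigma_1$ is
\[
\frac12\int_0^1(1-y^2v^2)^{a/2-1}(1-v^2)^{m/2-1}v^n\dd v\ \ge\ n^{-O(1)}.
\]
On this interval Markov's inequality for polynomials gives $|\chi'|\le2n^2\max\chi$. So $\chi\ge\frac12\max\chi\ge\frac12\chi(0)$ on a subinterval of length $1/(4n^2)$, and hence $\int_{-1}^1\chi\dd\sigma_1\ge n^{-O(1)}\prod_i|z_i|^2$. Since $h_0$ is bounded, we obtain for both values of $\iota$
\[
P^\R_{n,m,k}\ge\frac{n^{-O(1)}}{h_\iota\cdots h_{n-1}}\cdot\frac1{N!}\int_{\D^N}|\Delta(\bar z_1,z_1,\ldots,\bar z_N,z_N)|\prod_i|z_i|^{2\iota}\dd\sigma_2^{\otimes N}.
\]
Apply~\eqref{eq:Pf} to $2N$ points and the pair of measures $0$ and $\one_{z\in\D}|z|^{2\iota}\sigma_2$. It shows that the integral, divided by $N!$, equals $\det H$, where
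\[
H_{p,q}:=\int_\D2\operatorname{Im}\big(\bar z^{2p+\iota}z^{2q+1+\iota}\big)\dd\sigma_2
=h_{2p+\iota}\,h_{2q+1+\iota}\,\widetilde M_{p,q}.
\]
By~\eqref{eq:A} and $|z|^2=xx'$, the matrix $\widetilde M$ defined in this way is that of Lemma~\ref{lem:det} with $\psi(x,x')=\one_{xx'<1}\one_{x<x'}$. Thus
\[
P^\R_{n,m,k}\ge n^{-O(1)}\det\widetilde M\qquad\text{and}\qquad\det\widetilde M\ge0.
\]

\Step{2} We show that $\|\widetilde M^{-1}\|\le n^{O(1)}$. For $c\in\R^N$ put $f(z)=\sum_pc_pz^{2p+\iota}$. By~\eqref{eq:K},
\[
c^\top Hc=\int_\D2|f(z)|^2\operatorname{Im}z\dd\sigma_2
\ge\frac1\pi\iint_{x>x',\,xx'<1}x'\int_0^\pi\big|f\big(\sqrt{xx'}e^{\ii\theta}\big)\big|^2\sin^2\theta\dd\theta\dd\omega\dd\omega' .
\]
Put $b_p=c_p(xx')^{p+\iota/2}$ and $b_{-1}=b_N=0$. Since $2\sin\theta=|1-e^{2\ii\theta}|$, the inner integral equals $\frac\pi4\sum_{p=0}^N(b_p-b_{p-1})^2$. This is at least $\frac\pi{4N^2}\sum_pb_p^2$. Therefore
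\[
c^\top Hc\ge\frac1{4N^2}\sum_pc_p^2\iint_{x>x',\,xx'<1}x^{2p+\iota}x'^{\,2p+1+\iota}\dd\omega\dd\omega' .
\]
Restrict these integrals to the box
\[
v,v'\in\big(1-\tfrac1n,1\big),\qquad w\in\big(1-\tfrac2n,1-\tfrac1n\big),\qquad w'\in\big(1-\tfrac4n,1-\tfrac3n\big).
\]
There $1-\frac4n<x'<x<1$, so the integrands are bounded below by a positive constant. The box has $\omega\otimes\omega$-measure at least $n^{-O(1)}$. Hence $c^\top Hc\ge n^{-O(1)}|c|^2$, and so $\|H^{-1}\|\le n^{O(1)}$. As the $h_j$ are bounded, the same holds for $\widetilde M^{-1}$.

Lemma~\ref{lem:det} now gives $\frac1n\log\det\widetilde M\to-\frac12\gamma(m,k)$, which proves the lower bound. Finally, $\gamma(1,0)=-\int_0^1\log t\dd t=1$.
\end{proof}

By~\cite[Cor.~5.2]{IKS}, port-Hamiltonian and unstructured systems are generically stabilizable in the same dimensions. In the critical dimension the two classes differ quantitatively: by Theorem~\ref{thm:rate}, the probability for Haar systems with fixed $m,k$ decays only exponentially in $n$, even without resistors. For comparison we record the following consequence of Krishnapur's work~\cite{Kri}.

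\begin{Proposition}
Let $\ell=n+m$, and let $E,A,B$ in~\eqref{eq:DAE} have independent standard complex Gaussian entries. Then the system is stabilizable with probability at most $e^{-n^2/32}$.
\end{Proposition}
\begin{proof}
Almost surely $\det[E,B]\ne0$. Let the columns of $C$ be an orthonormal basis of $\ker B^*$ that depends only on $B$. The modes are the roots of $\det C^*(\lambda E-A)$. Their images $(1+\lambda)/(1-\lambda)$ are the eigenvalues of the quotient of the independent, identically distributed Gaussian matrices $C^*(E+A)$ and $C^*(E-A)$. By~\cite{Kri}, these have a density proportional to $|\Delta|^2\prod_i(1+|z_i|^2)^{-n-1}$.

By Kostlan's theorem, the probability in question is
\[
\prod_{j=0}^{n-1}\PP\big(\beta_{j+1,n-j}<\tfrac12\big)=\prod_{j=0}^{n-1}\PP(Z\le j),
\]
where $Z$ is binomially distributed with parameters $n$ and $\frac12$. By Hoeffding's inequality, each factor with $j\le n/4$ on the right is at most $e^{-n/8}$.
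\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

The critical dimension $\ell=n+m$ is the only one in which the results of~\cite{IKS} give no zero--one law for stabilizability. For positive definite Hamiltonians, unit resistors and Haar distributed Dirac structures, we have computed the probability of stabilizability in this dimension over $\R$ and $\C$. For large $n$ it passes from near zero to near one when the number of resistors is of order $nm$.

The exact values depend on the Haar measure. We do not know whether the threshold persists for other distributions, for example for Gaussian $J$ and $B$ and a suitably scaled Wishart matrix $R$ of rank $k$. We have also not treated systems with prescribed $\rk E<n$, nor found a real counterpart of the infinite product in Corollary~\ref{cor:single}.

\begin{thebibliography}{99}\small
\bibitem{ARRS} Adhikari, K., Reddy, N.K., Reddy, T.R., Saha, K.: Determinantal point processes in the plane from products of random matrices. Ann. Inst. Henri Poincar\'e Probab. Stat. 52 (2016); arXiv:1308.6817
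\bibitem{BR} Berger, T., Reis, T.: Controllability of linear differential-algebraic systems -- a survey. In: Surveys in Differential-Algebraic Equations I, pp. 1--61. Springer (2013)
\bibitem{dB} de Bruijn, N.G.: On some multiple integrals involving determinants. J. Indian Math. Soc. 19 (1955)
\bibitem{CSB} Cervera, J., van der Schaft, A.J., Ba\~nos, A.: Interconnection of port-Hamiltonian systems and composition of Dirac structures. Automatica 43 (2007)
\bibitem{CM} Chu, D., Mehrmann, V.: Stabilization of linear port-Hamiltonian descriptor systems via output feedback. arXiv:2403.18967 (2024)
\bibitem{Dro} Dronka, M.: On equivalence classes of dissipative Hamiltonian pencils. arXiv:2607.27218 (2026)
\bibitem{FK} Faraut, J., Kor\'anyi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)
\bibitem{FSK} Fyodorov, Y.V., Suwunarat, S., Kottos, T.: Distribution of zeros of the S-matrix of chaotic cavities with localized losses and coherent perfect absorption: non-perturbative results. arXiv:1701.02016 (2017)
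\bibitem{HKPV} Hough, J.B., Krishnapur, M., Peres, Y., Vir\'ag, B.: Zeros of Gaussian Analytic Functions and Determinantal Point Processes. American Mathematical Society (2009)
\bibitem{IK} Ilchmann, A., Kirchhoff, J.: Differential-algebraic systems are generically controllable and stabilizable. Math. Control Signals Systems 33 (2021)
\bibitem{IKS} Ilchmann, A., Kirchhoff, J., Schaller, M.: Port-Hamiltonian descriptor systems are relative generically controllable and stabilizable. arXiv:2302.05156 (2023)
\bibitem{IpK} Ipsen, J.R., Kieburg, M.: Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. Phys. Rev. E 89 (2014)
\bibitem{KSZ} Khoruzhenko, B.A., Sommers, H.-J., \.Zyczkowski, K.: Truncations of random orthogonal matrices. Phys. Rev. E 82 (2010)
\bibitem{Kir} Kirchhoff, J.: Linear port-Hamiltonian systems are generically controllable. IEEE Trans. Automat. Control 67 (2022); preprint 2021
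\bibitem{Kos} Kostlan, E.: On the spectra of Gaussian matrices. Linear Algebra Appl. 162--164 (1992)
\bibitem{Kri} Krishnapur, M.: From random matrices to random analytic functions. Ann. Probab. 37 (2009)
\bibitem{LM} Lee, E.B., Markus, L.: Foundations of Optimal Control Theory. Wiley (1967)
\bibitem{Mac} Macdonald, I.G.: Symmetric Functions and Hall Polynomials, 2nd edn. Oxford University Press (1995)
\bibitem{OF} Osman, M., Fyodorov, Y.V.: Chaotic scattering with localized losses: S-matrix zeros and reflection time difference for systems with broken time reversal invariance. arXiv:2004.14833 (2020)
\bibitem{PV} Peres, Y., Vir\'ag, B.: Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. Acta Math. 194 (2005)
\bibitem{Sin} Sinclair, C.D.: Averages over Ginibre's ensemble of random real matrices. Int. Math. Res. Not. (2007)
\bibitem{SK} Sommers, H.-J., Khoruzhenko, B.A.: Schur function averages for the real Ginibre ensemble. J. Phys. A 42 (2009); arXiv:0903.5071
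\bibitem{Won} Wonham, W.M.: Linear Multivariable Control: A Geometric Approach. Springer (1974)
\bibitem{ZS} \.Zyczkowski, K., Sommers, H.-J.: Truncations of random unitary matrices. J. Phys. A 33 (2000)
\end{thebibliography}
\end{document}
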